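# Optimal Robust Contextual Bandits under Adaptive Arm Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear contextual bandit algorithm on a fixed set of $A$ arms rarely knows the tail of the reward noise or the rule that decides which arms are available. For symmetric sub-Gaussian noise, Tang et al. (2021) proved a regret bound of $O(A\sqrt T(\ln T)^2)$. We reduce this to $O(\sigma\sqrt{AT\ln A})$, plus a term logarithmic in $T$, for any symmetric noise with mean absolute value at most $\sigma$. The algorithm takes no tail information, and availability may depend on past rewards. Our main result is that $d$-dimensional features cannot improve this rate, even when arms far outnumber dimensions. For every fixed $\eta>0$, the rate is minimax optimal up to a constant factor whenever $A\le d^{15/11-\eta}$ and $T\ge A^2$, with $A$ large. In particular, a known set of polynomially many arms can force regret $d^{15/22-o(1)}\sqrt T$, although $\widetilde O(\sqrt{dT})$ is attainable when availability is fixed in advance.

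## Introduction

Recommender systems use linear contextual bandits to share what they learn about one item with similar items (Li et al. 2010). The set of items is often fixed, while the subset on offer changes.

**Example 1.** *A shop has $A$ products with known features $x_a\in\mathbb R^d$. Recommending product $a$ earns $x_a^T\theta_*$ plus noise with an unknown tail. Only products in stock can be recommended, and the stock depends on past sales.*

One way to handle the unknown tail is to compute an upper confidence bound (UCB) from the data.

**Example 2.** *BootLinUCB (Tang et al. 2021) adds a bootstrapped quantile and a correction term to a least squares estimate. Their Theorem 6 gives regret $O(A\sqrt T(\ln T)^2)$. It assumes that each arm has i.i.d. symmetric sub-Gaussian noise and that the available arms always span the feature space. The correction term still needs a tail bound as input.*

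We ask for the best possible dependence on $A$ in Example 2. One might expect the features to make it logarithmic. For the setting of Example 1, we show that they do not. There are two challenges: *(1) a confidence bound must be valid without any tail input, and (2) a lower bound must hide good arms in a known set whose size exceeds the dimension by a polynomial factor.* Our contributions are:

- We design SignBootUCB and prove regret $O(\sigma\sqrt{AT\ln A}+\Delta A\ln(AT))$, where $\Delta$ is the range of the mean rewards (Theorem 1). It needs no sub-Gaussianity, finite variance, spanning condition or norm bound.
- We prove a matching lower bound $\Omega(\sigma\sqrt{AT\ln A})$ for $A\le d^{15/11-\eta}$ (Theorem 2). It holds with Gaussian noise of known variance and under the spanning condition.
- The lower bound rests on a new three-layer tensor decomposition (Lemma 3). It splits the influence of a good arm on the other arms into pieces that can be cancelled just by choosing which arms to offer.

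## Related Work

Earlier results fall into a *tail line* and an *availability line*.

The tail line removes noise parameters from confidence bounds. Hao et al. (2019) and Tang et al. (2021) use a corrected multiplier bootstrap. Khorasani and Weyer (2023) and Tamás, Szentpéteri, and Csáji (2024) give parameter-free algorithms for symmetric rewards when all arms are always available. The latter obtain $O(\sqrt{AT\ln^3T})$ under finite variance. Our index follows their use of symmetry and batching. It also uses the mean of medians of Zhong et al. (2021) and a confidence level in the style of Audibert and Bubeck (2009).

The availability line studies changing arm sets. For bounded rewards, the sleeping UCB algorithm of Kleinberg, Niculescu-Mizil, and Sharma (2010) ignores features and has regret $O(\sqrt{AT\ln T})$. Thus the new parts of Theorem 1 are its weak assumptions and its exact logarithm. If the sets are fixed in advance, the optimal regret is $\sqrt{dT}$ up to logarithms (Auer 2002; Chu et al. 2011; Li, Wang, and Zhou 2019). For adaptive sets, Abbasi-Yadkori, Pál, and Szepesvári (2011) obtain $\widetilde O(d\sqrt T)$.

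The closest work is Jin (2026), who proves the rate $\widetilde\Theta(d^{3/4}\sqrt T)$ for adaptive sets of size between $d$ and $\mathrm{poly}(d)$. That lower bound creates new feature vectors, correlated with the current estimation error, so it does not apply to a fixed set of polynomially many arms. We share its outline, in which successive phases each spend part of a Gaussian posterior variance. The bias caused by noise-dependent covariates is also studied by Lattimore (2023). Hiding a Gaussian shift by rejection sampling is an idea from lattice signatures (Lyubashevsky 2012).

## Contextual Bandit Model

There are $A\ge2$ arms with known features $x_a\in\mathbb R^d$ and means $\mu_a=x_a^T\theta_*$, where $\theta_*$ is unknown. In round $t$ the decision maker sees a nonempty set $\mathcal A_t$ of arms and selects $a_t\in\mathcal A_t$. The reward is $\mu_{a_t}$ plus a fresh independent copy of a noise variable $W_{a_t}$.

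An *availability rule* chooses $\mathcal A_t$ from $\theta_*$, the past arms and rewards, and private randomness. It cannot see future noise. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_a-\mu_{a_t}\Big).$$
Tang et al. do not specify how $\mathcal A_t$ is generated. Our upper bound covers both fixed and adaptive sequences, while our lower bound needs adaptivity. Write $\Delta=\max_a\mu_a-\min_a\mu_a$.

**Assumption 1.** *Each $W_a$ is symmetric about zero and $\mathbb E|W_a|\le\sigma$.*

Neither $\sigma$ nor $\Delta$ is given to our algorithm. The letter $C$ denotes absolute constants.

## SignBootUCB Algorithmic Framework

We first build a confidence bound that needs no tail input, and then use it to select arms.

### Tail-Free Quantile Oracle

For symmetric observations, Rademacher multipliers applied to the *signs* of the residuals produce a binomial law, whatever the tail. Inverting this classical sign test gives an order statistic, so no simulation is needed.

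**Definition 1.** *Let arm $a$ have $N$ pulls before round $t$. If $N=0$, set $U_t(a)=+\infty$. Otherwise let $\bar N$ be the largest power of two not exceeding $N$, and put*
$$\ell=\lceil\log_2(At/\bar N)\rceil,\qquad b=\lfloor \bar N/(24\ell)\rfloor .$$
*If $b=0$, set $U_t(a)=+\infty$. Otherwise split the first $24\ell b$ rewards of the arm into triples and take the median of each. Average these medians in $8\ell$ batches of size $b$. Then $U_t(a)$ is the $(\ell+1)$-th largest batch average.*

**Lemma 1.** *Fix $\ell,b\ge1$, let $U$ be computed as above from i.i.d. rewards of arm $a$, and put $\rho=\sigma\sqrt{6/b}$. Under Assumption 1,*
$$\mathbb E\big[(\mu_a-U)_++(U-\mu_a-44\rho)_+\big]\le 13\rho\,4^{-\ell}.$$

**Remark:** All proofs are in the supplementary material after the references.

### SignBootUCB Algorithm

**Algorithm 1 (SignBootUCB).** In each round $t$, select $a_t\in\arg\max_{a\in\mathcal A_t}U_t(a)$ and record its reward.

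**Theorem 1.** *Under Assumption 1, for every availability rule and every $T$, Algorithm 1 satisfies*
$$\mathcal R_T\le C\sigma\sqrt{AT\ln A}+C\Delta A\ln(AT).$$

**Remark:** Compared with Example 2, the factor $A(\ln T)^2$ becomes $\sqrt{A\ln A}$, under weaker hypotheses. Algorithm 1 never reads the features. The next section shows that this costs only a constant factor in the worst case, far beyond $A=d$.

## Optimality of SignBootUCB

We state the lower bound, and then construct the features and the availability rule that prove it.

### Matching Lower Bound

**Theorem 2.** *For every $\eta\in(0,1/3]$ there is $A_\eta$ with the following property. Let $A_\eta\le A\le d^{15/11-\eta}$, $T\ge A^2$ and $\sigma>0$. There are $A$ features in the unit ball of $\mathbb R^d$ such that, for every algorithm, some $\theta_*$ with $\|\theta_*\|\le\sigma$ and some availability rule give*
$$\mathcal R_T\ge 2^{-24}\sigma\sqrt{\eta AT\ln A}$$
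*under $\mathcal N(0,\sigma^2)$ noise. The algorithm may know the features, $T$ and the noise law. In every round, the available features span the same space as all the features.*

**Remark:** In this range $\Delta\le2\sigma$, and the first term of Theorem 1 dominates. The minimax regret is therefore $\Theta_\eta(\sigma\sqrt{AT\ln A})$, whether or not the tail is known. Taking $A=\lfloor d^{15/11-\eta}\rfloor$ rules out every bound of the form $\sigma\sqrt{dT}\,\mathrm{polylog}(A,T)$. For $T$ polynomial in $d$, the upper bound of Jin (2026) shows that $15/11$ cannot be replaced by an exponent above $3/2$.

### Feature Design

**Lemma 2.** *For powers of two $2\le r\le M$, there are unit vectors $u_1,\dots,u_M\in\mathbb R^r$ with $\sum_iu_iu_i^T=(M/r)I$ and $(u_i^Tu_j)^2\le6\ln M/r$ for $i\ne j$.*

Let $q\ge 2$ be a power of two, and put
$$\mathcal I=[q^3]\times[q^4]\times[q^4],\qquad K=|\mathcal I|=q^{11},\qquad R=(48\ln q)^2/q^4 .$$
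We use three partitions of $\mathcal I$, called *layers*. Their parts are called *cells*, and $B_s(i)$ is the cell of layer $s$ that contains $i$.

**Lemma 3.** *Let $(b_1,b_2,b_3)=(q,q^2,1)$. There are three layers, maps $\phi,\psi:\mathcal I\to\mathbb R^{2q^7}$, unit vectors $w_s(i)$ of dimension at most $q^2$, and vectors $h_B(p)$, such that for all $i,p\in\mathcal I$ and every cell $B$ of layer $s$:*

*(a)* $\phi(i)^T\psi(p)=\mathbf 1\{i=p\}+\sum_{s=1}^3w_s(i)^Th_{B_s(i)}(p)$;

*(b)* $\sum_{i\in B}w_s(i)w_s(i)^T=b_sI$;

*(c)* $\|h_B(p)\|^2\le R$ *and* $K^{-1}\sum_ph_B(p)h_B(p)^T\preceq b_sRq^{-4}I$;

*(d)* $\|\phi(i)\|^2=2$ *and* $\|\psi(p)\|^2=q$.

**Remark:** By (a), the parameter $\psi(p)$ raises one arm out of $q^{11}$ using only $2q^7$ dimensions. It also perturbs the other arms, and these perturbations would reveal $p$. Parts (b) and (c) let us cancel them using coordinates that are shared across many phases.

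### Availability Rule Design

By scaling, take $\sigma=1$. Let $q$ be the largest power of two with $10q^{11}\le\min\{A,d\}$, and let $m$ be the largest power of two with $m\le q^\eta$. Put
$$n=\lfloor A/(2K)\rfloor,\quad L=\lfloor T/n\rfloor,\quad k=\lceil64L/K\rceil,\quad\lambda=\sqrt{2\ln m},$$
$$H=q^4/m^3,\quad v=1/(12H),\quad\gamma=\lambda^2m^2R,\quad\tau=(16\ln K)^{-1/2}.$$
The hypotheses give $A\le\min\{A,d\}^{15/11-\eta}$, so $n=O(q^{4-11\eta})$. They also give $L\ge K^2$, and we have $\gamma/v=O((\ln q)^3/m)$. Hence, for $A_\eta$ large,
$$\max\{n,q^3\}\le H,\qquad4\gamma\le\tau^2v,\qquad64K\le k\le65L/K.\tag{1}$$

**Arms.** The first $nL$ rounds form $n$ *phases* of length $L$. Phase $j$ has its own arms $(j,i)$, $i\in\mathcal I$, and its own $2q^7$ coordinates. For layer $s$, group consecutive phases into *epochs* of $H/b_s$ phases. In each epoch, give every cell of that layer its own block of coordinates. The vector $\sqrt5\,x_{j,i}$ equals:

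- $\phi(i)$ on the coordinates of phase $j$;
- $w_s(i)$ on the current block of $B_s(i)$, for $s=1,2,3$;
- zero elsewhere.

Thus $\|x_{j,i}\|=1$. Taking traces in Lemma 3(b) shows that layer $s$ uses $K/b_s$ coordinates per epoch, and it has at most $b_s$ epochs. The total dimension is at most $2q^7n+3K\le5K\le d$.

For each coordinate $l$ in use, add an *anchor* arm $T^{-2}e_l$. Anchors are always available, which ensures the spanning condition. There are now at most $nK+5K\le A$ arms. Pad the set with zero vectors that are never offered.

**Prior.** Split $\mathcal I$ into $m$ equal groups. Independently for each phase, let the *planted set* $P_j$ contain one independent uniform element of each group. Give every block an independent vector $Z\sim\mathcal N(0,vI)$, and write $Z_B$ for the vector of the current block of cell $B$.

Let $\sqrt{k/5}\,\theta_*$ equal $Z$ on each block and $\lambda\sum_{p\in P_j}\psi(p)$ on the coordinates of phase $j$. With $h_{j,B}=\lambda\sum_{p\in P_j}h_B(p)$, Lemma 3 gives $\|h_{j,B}\|^2\le\gamma$ and
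$$\mu_{j,i}=\frac{\lambda\mathbf 1\{i\in P_j\}+o_{j,i}}{\sqrt k},\qquad o_{j,i}=\sum_{s=1}^3w_s(i)^T\big(Z_{B_s(i)}+h_{j,B_s(i)}\big).\tag{2}$$

**Rule.** Let $Q_{j,B}$ be the sum of $h_{j',B}h_{j',B}^T$ over the phases $j'<j$ in the current epoch of $B$. Call phase $j$ *open* if all earlier phases are open and $Q_{j,B}\preceq\gamma I$ for every $B$. Outside open phases, only anchors are offered. The environment keeps a pair $(\widehat Z_B,\Sigma_B)$ for each cell, reset to $(0,vI)$ at the start of each epoch.

**Algorithm 2 (availability in an open phase $j$).**

1. For every cell, put $g_B=h_{j,B}/\tau$, draw $G_B\sim\mathcal N(0,1)$, and compute
$$V_B=g_B^T\Sigma_B^{-1}(Z_B-\widehat Z_B)+\big(1-g_B^T\Sigma_B^{-1}g_B\big)^{1/2}G_B .$$
2. Accept each cell independently with probability $\min\{1,\tfrac12e^{-\tau V_B-\tau^2/2}\}$. Let $S_j$ be the set of $i$ whose three cells are accepted.
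3. During the phase, offer the anchors and those arms $(j,i)$, $i\in S_j$, that have been pulled fewer than $k$ times.
4. After the phase, for every $i\in\mathcal I$, complete the observed noises of arm $(j,i)$ to $k$ values by simulation. Their sum divided by $\sqrt k$ is a variable $\zeta_i$. Draw $\zeta_{1,i},\zeta_{2,i},\zeta_{3,i}$ from the law of three independent $\mathcal N(0,1/3)$ variables conditioned to sum to $\zeta_i$. Put $y_{s,i}=w_s(i)^TZ_{B_s(i)}+\zeta_{s,i}$.
5. For each cell $B$ of layer $s$, put $\Sigma'=\Sigma_B-g_Bg_B^T$ and update, in this order,
$$\Sigma_B\leftarrow(\Sigma'^{-1}+3b_sI)^{-1},\qquad\widehat Z_B\leftarrow\Sigma_B\Big(\Sigma'^{-1}(\widehat Z_B+g_BV_B)+3\sum_{i\in B}w_s(i)y_{s,i}\Big).$$

In the next two lemmas, anchors pay pure noise. The proof of Theorem 2 removes this simplification.

Let $\mathcal G_1$ contain the algorithm's random seed and all anchor noises. Let $\mathcal G_{j+1}$ add the following data from phase $j$: the set $P_j$, all $V_B$, all acceptance decisions, all $y_{s,i}$, and the deviations of each arm's $k$ noises from their average. By (2), $\mathcal G_j$ determines the entire history before phase $j$. It also determines whether phase $j$ is open.

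**Lemma 4.** *Algorithm 2 is well defined. Given $\mathcal G_j$, with phase $j$ open, the law of $(P_j,S_j,(o_{j,i})_{i\in S_j})$ is within total variation $3/K$ of a law under which:*

- *$P_j$ has its prior distribution and is independent of $(S_j,(o_{j,i})_{i\in S_j})$;*
- *each $i$ belongs to $S_j$ with probability $1/8$.*

**Lemma 5.** *Let $F_j$ be the event that some planted arm is available throughout phase $j$. If phase $j$ is open, then $\mathbb P[F_j\mid\mathcal G_j]\ge2^{-13}-3/K$.*

**Remark:** Lemma 4 says that neither the available arms nor the earlier rewards locate the planted arms. Each phase is therefore a new problem with about $K/8$ unrelated arms. Lemma 5 says that $k$ pulls per arm are too few to solve it.

## Conclusion

We improved the regret bound of Tang et al. (2021) to order $\sigma\sqrt{AT\ln A}$, with no tail input and only a first moment. Under adaptive availability, this is the exact minimax order for up to $d^{15/11-\eta}$ arms. We have not determined the rate for larger arm sets. For polynomial $A$ and $T$, the worst-case exponent of $d$ lies between $15/22$ and $3/4$, and closing this gap remains open.

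## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3: 397–422.

Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. In *AISTATS*.

Hao, B.; Abbasi-Yadkori, Y.; Wen, Z.; and Cheng, G. 2019. Bootstrapping upper confidence bound. In *NeurIPS*.

Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Khorasani, M. M.; and Weyer, E. 2023. Maximum average randomly sampled: A scale free and non-parametric algorithm for stochastic bandits. In *NeurIPS*.

Kleinberg, R.; Niculescu-Mizil, A.; and Sharma, Y. 2010. Regret bounds for sleeping experts and bandits. *Machine Learning* 80: 245–272.

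Lattimore, T. 2023. A lower bound for linear and kernel regression with adaptive covariates. In *COLT*.

Li, L.; Chu, W.; Langford, J.; and Schapire, R. 2010. A contextual-bandit approach to personalized news article recommendation. In *WWW*.

Li, Y.; Wang, Y.; and Zhou, Y. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*.

Lyubashevsky, V. 2012. Lattice signatures without trapdoors. In *EUROCRYPT*.

Tamás, A.; Szentpéteri, S.; and Csáji, B. C. 2024. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710.

Tang, Q.; Xie, H.; Xia, Y.; Lee, J.; and Zhu, Q. 2021. Robust contextual bandits via bootstrapping. In *AAAI*.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12: 389–434.

Zhong, H.; Huang, J.; Yang, L.; and Wang, L. 2021. Breaking the moments condition barrier: No-regret algorithm for bandits with super heavy-tailed payoffs. In *NeurIPS*.

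## Supplementary Material

### Proof of Lemma 1

Let $f(u)=\mathbb P[|W_a|>u]$, so that $uf(u)\le\sigma$. The median $M$ of three noises is symmetric, and $|M|>u$ requires two of them to exceed $u$ in absolute value. Hence
$$\mathbb EM^2\le\int_0^\infty6uf(u)^2\,du\le6\sigma\int_0^\infty f(u)\,du\le6\sigma^2 .$$
The centered batch averages are thus independent and symmetric, with mean absolute value at most $\rho$. For $u>0$, each exceeds $u$ with probability at most $\frac12\min\{1,\rho/u\}$, and the same bound holds for falling below $-u$.

If $U<\mu_a-u$, at least $7\ell$ averages lie below $\mu_a-u$. Therefore
$$\mathbb P[U<\mu_a-u]\le\binom{8\ell}{\ell}2^{-7\ell}\min\{1,\rho/u\}^{7\ell}\le4^{-\ell}\min\{1,\rho/u\}^7 .$$
The integral over $u>0$ is at most $2\rho4^{-\ell}$. Similarly,
$$\mathbb P[U>\mu_a+u]\le\binom{8\ell}{\ell+1}\Big(\frac\rho{2u}\Big)^{\ell+1}\le\Big(\frac{11\rho}u\Big)^{\ell+1},$$
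whose integral over $u>44\rho$ is at most $11\rho4^{-\ell}$. ∎

### Proof of Theorem 1

Assume $T\ge A$, since otherwise $\mathcal R_T\le\Delta A$. We may generate an i.i.d. reward sequence for each arm in advance and reveal its next entry at each pull.

An arm with an infinite index has fewer than $48\lceil\log_2(AT)\rceil$ pulls. Selecting such arms costs at most $C\Delta A\ln(AT)$ in total.

Let $X_t$ be the sum of the random variable in Lemma 1 over all arms and all powers of two $\bar N<t$ for which $b\ge1$. For these terms $b\ge\bar N/(48\ell)$, so $\rho\le17\sigma\sqrt{\ell/\bar N}$. Since $\sqrt\ell\,4^{-\ell}\le2^{-\ell}\le\bar N/(At)$, Lemma 1 gives
$$\mathbb EX_t\le\frac{C\sigma}t\sum_{\bar N}\sqrt{\bar N}\le\frac{C\sigma}{\sqrt t}.$$

Now suppose that $U_t(a_t)$ is finite, so that all available indices are finite. Let $a_t^*$ be a best available arm, and let $N_t$ be the number of earlier pulls of $a_t$. Then
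$$\mu_{a_t^*}-\mu_{a_t}\le\big(\mu_{a_t^*}-U_t(a_t^*)\big)+\big(U_t(a_t)-\mu_{a_t}\big)\le X_t+C\sigma\sqrt{\frac{\ln(4AT/N_t)}{N_t}} .$$
The last term decreases in $N_t$, and each value of $N_t$ occurs at most $A$ times. With $M=\lceil T/A\rceil$, its sum over rounds is at most
$$C\sigma A\sum_{N=1}^M\frac{\sqrt{\ln(4A^2)}+\sqrt{\ln(M/N)}}{\sqrt N}\le C\sigma\sqrt{AT\ln A}.$$
Adding $\sum_t\mathbb EX_t\le C\sigma\sqrt T$ completes the proof. ∎

### Proof of Lemma 2

Take $M/r$ copies of a normalized Hadamard matrix of order $r$. Multiply the rows of each copy by independent random signs, and use all the columns. They form $M/r$ orthonormal bases, which gives the first identity.

The inner product of two columns from different copies is an average of $r$ independent signs. By Hoeffding's inequality, its square exceeds $6\ln M/r$ with probability at most $2M^{-3}$. There are fewer than $M^2/2$ pairs, so some choice of signs works for all of them. ∎

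### Proof of Lemma 3

Apply Lemma 2 to obtain four families:

- $u^1$, indexed by $[q^3]$, in dimension $q^2$;
- $u^2$ and $u^3$, indexed by $[q^4]$, in dimension $q^2$;
- $u^4$, indexed by $[q^4]\times[q^4]$, in dimension $q^5$.

Write $i_4=(i_2,i_3)$ and $p_4=(p_2,p_3)$. For $e=1,\dots,4$, put
$$\kappa_e=(u^e_{i_e})^Tu^e_{p_e},\qquad\delta_e=\mathbf 1\{i_e=p_e\},\qquad\nu_e=\kappa_e-\delta_e .$$
Then $\nu_e^2\le48\ln q/q^2$ for $e\le3$, and $\nu_4^2\le48\ln q/q^5$.

Let $z(p_1)\in\mathbb R^{q^3}$ list the values of $\nu_1$ as $i_1$ varies. Lemma 2 gives $\|z(p_1)\|^2=q-1$. Define
$$\phi(i)=\big(u^1_{i_1}\otimes u^4_{i_4},\ e_{i_1}\otimes u^2_{i_2}\otimes u^3_{i_3}\big),\qquad\psi(p)=\big(u^1_{p_1}\otimes u^4_{p_4},\ -z(p_1)\otimes u^2_{p_2}\otimes u^3_{p_3}\big),$$
where $e_{i_1}$ is a standard basis vector. Each half has dimension $q^7$, and (d) holds. Since $\delta_4=\delta_2\delta_3$,
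$$\kappa_1\kappa_4=\delta_1\delta_2\delta_3+\kappa_1\nu_4+\nu_1\delta_2\delta_3,\qquad\nu_1\kappa_2\kappa_3=\nu_1\kappa_2\nu_3+\nu_1\nu_2\delta_3+\nu_1\delta_2\delta_3 .$$
Subtracting gives
$$\phi(i)^T\psi(p)=\delta_1\delta_2\delta_3+\kappa_1\nu_4-\nu_1\kappa_2\nu_3-\nu_1\nu_2\delta_3 .$$
This is (a), with the following choices.

| Layer $s$ | A cell fixes | $w_s(i)$ | $h_B(p)$ | Bound on $\Vert h_B(p)\Vert^2$ |
|---|---|---|---|---|
| 1 | $i_2,i_3$ | $u^1_{i_1}$ | $\nu_4\,u^1_{p_1}$ | $R/q$ |
| 2 | $i_1,i_3$ | $u^2_{i_2}$ | $-\nu_1\nu_3\,u^2_{p_2}$ | $R$ |
| 3 | $i_1,i_2,i_3$ | $1$ | $-\nu_1\nu_2\delta_3$ | $R\delta_3$ |

Part (b) follows from Lemma 2. For uniform $p$, both $u^1_{p_1}(u^1_{p_1})^T$ and $u^2_{p_2}(u^2_{p_2})^T$ have mean $q^{-2}I$, and $\delta_3$ has mean $q^{-4}$. The three averages in (c) are therefore at most $Rq^{-3}I$, $Rq^{-2}I$ and $Rq^{-4}$, as required. ∎

### Proof of Lemma 4

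*The rule is well defined.* Suppose that $e$ phases of the current epoch of $B$ precede the open phase $j$. We claim that
$$vI\succeq\Sigma_B\succeq(v-3b_sv^2e)I-\tau^{-2}Q_{j,B}.\tag{3}$$
This holds at the start of an epoch. Assume that it holds in phase $j$. We have $3b_sv^2e\le3Hv^2=v/4$. Openness and $\|h_{j,B}\|^2\le\gamma$, together with (1), then give
$$\Sigma'=\Sigma_B-g_Bg_B^T\succeq(3v/4-2\gamma/\tau^2)I\succeq(v/4)I$$
for every possible $P_j$. In particular $g_B^T\Sigma_B^{-1}g_B<1$, so all steps are defined. Finally,
$$\Sigma'\succeq(\Sigma'^{-1}+3b_sI)^{-1}\succeq\Sigma'-3b_s\Sigma'^2\succeq\Sigma'-3b_sv^2I,$$
which proves (3) for the next phase.

*The posterior is Gaussian.* Nothing up to the end of a phase depends on the noises simulated after it, or on the splitting in step 4. We may therefore regard the $\zeta_{s,i}$ as independent $\mathcal N(0,1/3)$ variables drawn in advance. The deviations of the noises from their averages are independent of them.

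We claim that, given $\mathcal G_j$, the current $Z_B$ are independent $\mathcal N(\widehat Z_B,\Sigma_B)$ vectors, and that $P_j$ is independent of them with its prior law. Neither $P_j$ nor a newly introduced block has affected any earlier phase, so it suffices to check the update.

Given $\mathcal G_j$ and $P_j$, step 1 produces $V_B\sim\mathcal N(0,1)$ with $\mathrm{Cov}(Z_B,V_B)=g_B$. Hence
$$Z_B=\widehat Z_B+g_BV_B+Z_B',\qquad Z_B'\sim\mathcal N(0,\Sigma'),\tag{4}$$
where all the $V_B$ and $Z_B'$ are independent. Given the $V_B$, the acceptance decisions carry no further information. The observations $(y_{s,i})_{i\in B}$ concern only $Z_B$, and by Lemma 3(b) they add $3b_sI$ to its precision. Step 5 is therefore exactly Gaussian conditioning, which proves the claim.

*Selection cancels the shift.* Condition on $\mathcal G_j$ and $P_j$. Let $\xi_B$ indicate acceptance, and let $\varphi$ be the standard normal density. On $\{\xi_B=1\}$, the variable $V_B$ has subdensity $\min\{\varphi(u),\frac12\varphi(u+\tau)\}$.

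Compare this with an ideal law in which $\xi_B$ is a fair coin and $V_B\sim\mathcal N(-\tau,1)$ given acceptance. The two subdensities differ only where $u<-(\ln2)/\tau$. The total variation between the two laws of $(\xi_B,\xi_BV_B)$ is thus at most
$$\mathbb P\big[\mathcal N(0,1)>(\ln2)/\tau-\tau\big]\le e^{-1/(8\tau^2)}=K^{-2}.$$
There are at most $3K$ cells, so using the ideal law for all of them costs at most $3/K$.

Under the ideal law, (4) shows that an accepted cell satisfies
$$Z_B+h_{j,B}=\widehat Z_B+g_B(V_B+\tau)+Z_B'\sim\mathcal N(\widehat Z_B,\Sigma_B).$$
The joint law of these vectors and the coins does not depend on $P_j$. By (2), they determine $S_j$ and $(o_{j,i})_{i\in S_j}$. Each $i$ needs three fair coins to succeed, which has probability $1/8$. ∎

### Proof of Lemma 5

The noise of phase $j$ is independent of the variables in Lemma 4. It therefore suffices to prove the bound $2^{-13}$ under the ideal law.

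Condition on $\mathcal G_j$. Reveal $S_j$ and, for every $i\in S_j$, the offset $o_{j,i}$ and all $k$ potential rewards. These data determine the course of the phase. In particular, they determine the set $E$ of indices pulled $k$ times, and $|E|\le L/k\le K/64$.

By (2) and Gaussian sufficiency, the data inform about $P_j$ only through
$$Y_i=\lambda\mathbf 1\{i\in P_j\}+\zeta_i,\qquad i\in S_j,$$
where the $\zeta_i$ are independent standard normals. Put $\Lambda_i=e^{\lambda Y_i-\lambda^2/2}$ for $i\in S_j$, and $\Lambda_i=1$ otherwise. The posterior is independent across the $m$ groups. Within a group, it gives index $i$ a probability proportional to $\Lambda_i$.

Since $e^{\lambda^2}=m^2$, the sum of the $\Lambda_i$ over a group has expectation at most $K/m+m^2\le2K/m$. Call a group *regular* if this sum is at most $128K/m$. By Markov's inequality, each group is irregular with probability at most $1/64$.

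Let $D$ be the set of $i\in S_j\setminus E$ that lie in regular groups and have $Y_i\ge0$. Then
$$\mathbb E|D|\ge K/16-K/64-K/64=K/32 .$$
Each $i\in D$ has $\Lambda_i\ge1/m$, so it is planted with posterior probability at least $1/(128K)$. By independence across groups, the posterior probability that $P_j$ meets $D$ is at least
$$1-e^{-|D|/(128K)}\ge|D|/(256K).$$
If $P_j$ meets $D$, then $F_j$ occurs. Taking expectations gives $2^{-13}$. ∎

### Proof of Theorem 2

Let $\mathcal E$ be the event that:

- all phases are open;
- $|w_s(i)^TZ_{B_s(i)}|\le1/24$ for every phase, layer and index;
- $\|\theta_*\|\le1$.

This event depends only on the block vectors and the planted sets. We first show that $\mathbb P[\mathcal E]\to1$ as $q\to\infty$.

We use the following case of the matrix Chernoff bound (Tropp 2012, Theorem 1.1). If independent $r\times r$ matrices satisfy $0\preceq X_l\preceq RI$ and $\sum_l\mathbb EX_l\preceq RI$, then $\|\sum_lX_l\|>mR$ has probability at most $r(e/m)^m$, where $e$ is Euler's number.

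Fix a cell and an epoch. By the Cauchy–Schwarz inequality,
$$\sum_jh_{j,B}h_{j,B}^T\preceq\lambda^2m\sum_j\sum_{p\in P_j}h_B(p)h_B(p)^T .$$
The matrices in the double sum are independent. By Lemma 3(c), each is at most $RI$, and their total expectation is at most $(H/b_s)\,m\,b_sRq^{-4}I\preceq RI$. The left side is therefore at most $\gamma I$, except with probability $q^2(e/m)^m$. There are at most $3K$ pairs of a cell and an epoch, and $m\ge q^\eta/2$. So all phases are open with probability tending to one.

Each $w_s(i)^TZ_{B_s(i)}$ is normal with variance $v\le q^{-3}$, and there are at most $3q^{15}$ of them. A union bound gives the second condition. For the third,
$$\mathbb E\|\theta_*\|^2\le\frac5k\big(3Kv+n\lambda^2m^2q\big)\to0$$
by (1), and Markov's inequality applies. Together with Lemma 5, this shows that $\mathbb P[F_j\cap\mathcal E]\ge2^{-14}$ for every $j$, once $A_\eta$ is large.

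On $\mathcal E$ we have $|o_{j,i}|\le1/8+3\sqrt\gamma\le1/4$, and every anchor has mean at most $T^{-2}\le1/(4\sqrt k)$. By (2), a planted arm then beats every unplanted arm of its phase, and every anchor, by at least $\lambda/(2\sqrt k)$. Planted arms receive at most $mk\le L/2$ pulls per phase. On $F_j\cap\mathcal E$, phase $j$ therefore contributes regret at least $L\lambda/(4\sqrt k)$.

Let $\mathrm{Reg}$ be the realized sum of gaps. Using $k\le65L/K$, $nL\ge T/2$ and $nK\ge A/4$, we obtain
$$\mathbb E[\mathrm{Reg}\,\mathbf 1_{\mathcal E}]\ge2^{-16}\frac{nL\lambda}{\sqrt k}\ge2^{-16}\lambda\sqrt{AT/520}\ge2^{-21}\lambda\sqrt{AT}.$$
Hence some fixed choice of block vectors and planted sets in $\mathcal E$ has at least this expected regret. That choice fixes $\theta_*$. With it, Algorithm 2 uses only past pulls, past rewards and private randomness, so it is a valid availability rule.

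It remains to restore the true means of the anchors. They have absolute value at most $T^{-2}$, so the two laws of the interaction have Kullback–Leibler divergence at most $T^{-3}/2$. Since $0\le\mathrm{Reg}\le2T$, Pinsker's inequality shows that the expected regret changes by at most $T^{-1/2}$.

Finally, for $A_\eta$ large we have $\lambda^2\ge\eta\ln q$ and $\ln A\le16\ln q$. Therefore
$$\mathcal R_T\ge2^{-23}\sqrt{\eta AT\ln A}-T^{-1/2}\ge2^{-24}\sqrt{\eta AT\ln A}.\qquad∎$$
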